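# Instructions, Tasks, and Decoding: A Sharp Analysis of Prompt Sensitivity in Bayesian ICL

Claude

*Autonomous unpublished manuscript*

## Abstract

When every demonstration in a prompt carries its own, possibly wrong, instruction, a Bayesian in-context learner need not settle on any task. We ask how many of the instructions can then be *pivotal*, meaning that redrawing that one instruction changes the response. Suppose there are $N$ demonstrations and $k$ latent tasks, and that changing one instruction moves each log-likelihood by at most $L$. For sampled responses, we show that the worst-case expected number is

$$\Theta\Big(\min\Big\{N,\ LN,\ k\sqrt N,\ L^{1/2}N^{3/4}\log^{1/4}\Big(2+\frac{k}{L^{1/2}N^{1/4}}\Big)\Big\}\Big)$$

for all $N,k,L$, regardless of the length of the response. Greedy decoding behaves differently: no bound on $L$ helps, and each binary Chain-of-Thought (CoT) step can double the sensitivity. For $K$ steps we prove the bound $O(2^Kk^{3/2}\sqrt N)$. For a fixed model and long prompts, we determine the optimal coefficient of $\sqrt N$, which is $(2^K-1)(k-1)\sqrt{2/(3\pi)}$. The upper bounds need neither identifiability nor a correctly specified model.

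## 1 Introduction

In-Context Learning (ICL) is often modeled as Bayesian inference of a latent task (Xie et al., 2022). Within this model, Tong, Zeng and Zhang (2026a) distinguish six ways of placing instructions in a prompt. For five of them, they give bounds on the influence of the instructions that decay exponentially in the number of demonstrations. The exception is Format 6, in which the demonstrations carry varying wrong instructions.

For Format 6, their Theorem 4.7 and Corollary 4.8 are upper bounds that do not tend to zero, and their experiments show sensitivity growing with the prompt. This leaves the size of the effect open. The predictor might resemble a majority vote, for which about $\sqrt N$ of the $N$ inputs are pivotal on average. It might also resemble parity, for which all of them are. We determine where it lies between these extremes.

**Our Contributions.**

- **A Sharp Law for Sampled Responses.** We find the worst-case sensitivity up to absolute constants, jointly in the prompt length, the number of tasks and the strength of one instruction (Theorem 2.2). It grows linearly in $k$ until $k\approx L^{1/2}N^{1/4}$, and afterwards only as the fourth root of a logarithm.

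- **Greedy Decoding and CoT.** A greedy token is the sign of a sum of $k$ exponentials. We prove that every such Boolean function has average sensitivity $O(k^{3/2}\sqrt N)$, although its degree as a polynomial threshold function can be linear in $N$. We also show that the worst-case sensitivity of greedy CoT grows exponentially with the number of steps (Theorem 3.2).

- **The Exact Constant for Long Prompts.** For a fixed model, the dependence on $k$ is at most linear under greedy decoding too, and we find the best possible constant (Theorem 4.1).

Thus a sampling predictor with boundedly many tasks is, up to a constant factor, as stable as a majority vote. With greedy CoT, two tasks and about $\frac12\log_2N$ steps already suffice to make a constant fraction of the instructions pivotal. Appendix B discusses earlier work and the origin of our tools.

## 2 Sharp Characterization of Instruction Sensitivity

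### 2.1 Background

**Latent Task Model.** A prompt $z$ consists of $N$ triples $(i_n,x_n,y_n)$, each an instruction with an input-output pair, followed by a fixed query. There are at most $k$ tasks. We use the Bayesian predictor from the analysis of Format 6 in Tong et al. (2026a):

$$p(t\mid z)\propto\pi(t)\prod_{n=1}^Np(i_n\mid t)\,p(x_n,y_n\mid t),\qquad p(\cdot\mid z)=\sum_tp(t\mid z)\,p_t(\cdot).$$

Here $\pi$ combines the prior with the likelihood of the query, and $p_t$ is the law of the response under task $t$. A response may be a whole CoT trace. We assume that $p(i\mid t)>0$, and that some task gives the observed pairs positive likelihood.

**Instructions.** At test time the instructions are independent of each other and of the pairs. Their laws are arbitrary and need not match any task.

The model is *$L$-bounded* if $|\log p(i\mid t)-\log p(i'\mid t)|\le L$ for every $t$ and all $i,i'$ that can occur at the same position. The gradient bound in Assumption 4.2 of Tong et al. (2026a), multiplied by the diameter of the instruction domain, gives such an $L$. We allow $L=\infty$.

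**Sensitivity.** Let $z^{(n)}$ be $z$ with $i_n$ replaced by an independent copy. For a map $q$ from prompts to response distributions, define

$$\mathsf S(q)=\sum_{n=1}^N\mathbb E\,\mathrm{TV}\big(q(z),q(z^{(n)})\big),$$

where TV is total variation distance. For a deterministic decoder, this is the expected number of pivotal instructions. For sampling with shared randomness, the following known coupling gives it the same meaning up to a factor of two (see Angel and Spinka, 2019).

**Lemma 2.1 (Gumbel Coupling).** *Let $G_t$ be independent standard Gumbel variables. For a probability vector $P$, put $T_P=\arg\max_t(\log P_t+G_t)$. Then $T_P\sim P$, and*

$$\mathrm{TV}(P,Q)\le\mathbb P(T_P\ne T_Q)\le2\,\mathrm{TV}(P,Q).$$

### 2.2 Sensitivity Bound for Sampled Responses

Let $\mathsf S^*(N,k,L)$ be the supremum of $\mathsf S(p)$ over all $L$-bounded models with at most $k$ tasks and all test distributions as above.

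**Theorem 2.2 (Sharp Sensitivity Law).** *For all $N\ge1$, $k\ge2$ and $L\in(0,\infty]$,*

$$\mathsf S^*(N,k,L)\asymp\min\Big\{N,\ LN,\ k\sqrt N,\ L^{1/2}N^{3/4}\log^{1/4}\Big(2+\frac{k}{L^{1/2}N^{1/4}}\Big)\Big\},$$

*with absolute constants. The lower bound holds with i.i.d. incorrect instructions and with tasks that answer the query by a deterministic bit.*

*Proof Sketch.*

1. *Step 1: Pass to a partition of the cube.* Symmetrization makes the log-weights of the tasks affine functions on $\{\pm1\}^N$. Lemma 2.1 turns the posterior into a partition with $k$ cells.
2. *Step 2: Reveal competing tasks in random order.* The $j$-th competitor removes expected mass $1/(j(j+1))$ from a random cell. With a weighted version of an inequality of Kane (2014), this shows that the average cell has boundary $O(\sqrt N)$.
3. *Step 3: Split the tasks by average log-posterior.* Pinsker's inequality controls the likely tasks together. The unlikely tasks rarely come close to winning, which makes the bound from Step 2 small.
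4. *Step 4: Match the bound.* We arrange tasks in chains along which the answer alternates.

Appendix C contains the full proof.

For intuition, suppose that addition examples are labeled "$-$" or "$\times$" by fair coin flips. If two tasks compete, each favored by one symbol, the posterior takes a soft majority vote. If $k$ tasks favor the symbols to different degrees, the posterior can sort the number of "$\times$" symbols into $k$ bands. Each border contributes about $\sqrt N$ pivotal instructions. When $L$ is finite, only about $L^{1/2}N^{1/4}$ bands can be resolved within the typical range of this count, which explains the exponent $3/4$.

**Remark 2.3.** The per-instruction gradient estimate in the Format 6 proof of Tong et al. (2026a) corresponds to the term $LN$. By Theorem 2.2, for large $L^2N$ this order is attainable only with $\exp(\Omega(L^2N))$ tasks.

## 3 Greedy Decoding and CoT

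### 3.1 Problem Setup

Let responses be strings of $K$ bits, the last of which is the answer. After a prefix $\omega$, the greedy decoder $q_{\rm gr}$ emits $1$ exactly when

$$\sum_tp(t\mid z)\big[p_t(\omega1)-p_t(\omega0)\big]>0, \tag{1}$$

where $p_t(\omega)$ is the probability of the prefix $\omega$. An arbitrarily small change in the posterior can reverse this test, so Theorem 2.2 does not apply. We use the following classical bound (Dudley, 1978; Vershynin, 2018, Section 8.3).

**Lemma 3.1 (Rademacher Averages of VC Classes).** *If $\mathcal H\subseteq\{0,1\}^N$ has VC dimension at most $V$, where $V\ge1$, and $\sigma$ is uniform on $\{\pm1\}^N$, then $\mathbb E\max_{h\in\mathcal H}|\langle\sigma,h\rangle|\le C\sqrt{VN}$.*

### 3.2 Sensitivity Bound for Greedy Responses

**Theorem 3.2 (Greedy Sensitivity).** *Every model with at most $k$ tasks satisfies*

$$\mathsf S(q_{\rm gr})\le C\,2^Kk^{3/2}\sqrt N.$$

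*Conversely, for all $N,K\ge1$, $k\ge2$ and $L>0$, there is an $L$-bounded model with i.i.d. instructions in which the last greedy bit alone has sensitivity at least $c\min\{2^Kk\sqrt N,N\}$.*

*Proof Sketch.* Along an edge of the cube, (1) tests the sign of an exponential sum in one variable. A Budan–Fourier count of sign changes is monotone along the edge and drops whenever the test changes. Summation by parts converts the total drop into $k-1$ Rademacher averages of classes with VC dimension $O(k)$. For the lower bound, the decoder uses its own tokens to run a binary search. Appendix D contains the full proof.

**Corollary 3.3 (Stability under Rewriting).** *Redraw each instruction independently with probability $\delta\in(0,1]$. For every $N$, the predictive distribution moves by at most $Ck\sqrt\delta$ in expected total variation. The greedy response changes with probability at most $C2^Kk^{3/2}\sqrt\delta$.*

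**Remark 3.4.** The CoT analysis of Tong et al. (2026a) concerns greedy decoding, and its formal bound contains products of per-step amplification factors. For instruction sensitivity, Theorems 2.2 and 3.2 show that exponential amplification does occur under greedy decoding and cannot occur under sampling.

## 4 Exact Sensitivity of Long Prompts

### 4.1 Problem Setup

The models in the preceding lower bounds depend on $N$. We now fix the model and the query and let $N\to\infty$. The triples $(i_n,x_n,y_n)$ are i.i.d. with a fixed law of finite support, and $i_n$ is independent of $(x_n,y_n)$. Every task has positive likelihood on this support.

### 4.2 The Optimal Constant

**Theorem 4.1 (Exact Long-Prompt Bound).** *In this setting,*

$$\limsup_{N\to\infty}\frac{\mathsf S(q_{\rm gr})}{\sqrt N}\le(2^K-1)(k-1)\sqrt{\frac2{3\pi}}.$$

*For every $k\ge2$ and $K\ge1$, the constant is best possible.*

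*Proof Sketch.* The log-likelihoods of the best-fitting tasks span a polytope. To leading order, a test (1) changes only when the dominant tasks lie on one edge of this polytope. An edge containing $m$ tasks causes at most $m-1$ changes. A random projection to the plane bounds the total contribution of the edges. Appendix E contains the full proof.

**Remark 4.2.** The proof also shows that $\mathsf S(q_{\rm gr})$ decays exponentially if the tasks have distinct expected log-likelihoods. For a fixed model, persistent sensitivity in Format 6 therefore requires a tie between tasks.

## 5 Conclusion

We have determined how sensitive a Bayesian in-context learner can be to independently varying instructions. The answer is sharp up to constants for sampling, and has the exact leading constant for greedy decoding with a fixed model. For greedy decoding with models that depend on $N$, our upper and lower bounds differ by a factor of up to $\sqrt k$, and we leave this gap open. All results concern the exact Bayesian predictor. We have not tested how closely trained Transformers follow them.

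## References

- F. Affentranger and R. Schneider. Random projections of regular simplices. *Discrete Comput. Geom.*, 1992.
- O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
- S. Basu, N. Bhatnagar, P. Gopalan and R. Lipton. Polynomials that sign represent parity and Descartes' rule of signs. *Comput. Complexity*, 2008.
- V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference*, 2003.
- R. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, 1966.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- K. Hansen and V. Podolskii. Polynomial threshold functions and Boolean threshold circuits. *Inform. and Comput.*, 2015.
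- D. Jiao, D. Wang and L. Hu. Understanding the dynamics of demonstration conflict in in-context learning. arXiv:2603.04464, 2026.
- D. Kane. The average sensitivity of an intersection of half spaces. *STOC*, 2014. arXiv:1309.2987.
- A. Kozachinskiy, T. Steifer and P. Wałęga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 2026.
- Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.
- A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 2013.
- X. Tong, Y. Zeng and J. Zhang. Demonstrations, CoT, and prompting: A theoretical analysis of ICL. arXiv:2603.19611, 2026a.
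- X. Tong, Y. Zeng and J. Zhang. Out of support, not out of reach: In-context learning with unsupported instructions and composed tasks. arXiv:2610.23528, 2026b.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. M. Xie, A. Raghunathan, P. Liang and T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.

## A List of Common Notations

- $N,k,K$: the numbers of demonstrations, tasks and response bits.
- $\Lambda=L\sqrt N$.
- $c,C$: positive absolute constants, which may change between occurrences.
- $\mu$: the uniform measure on $\{\pm1\}^N$.
- $\sigma^{\oplus n}$: the point $\sigma$ with coordinate $n$ flipped.
- $\mathrm{AS}(f)=\sum_n\mathbb P(f(\sigma)\ne f(\sigma^{\oplus n}))$: average sensitivity. For a set, we use its indicator.

## B Related Work

**Bayesian ICL with unreliable prompts.** Our model and question come from Tong et al. (2026a). Their later paper (2026b) gives convergence bounds for unsupported and corrupted instructions. Berk (1966) showed that a misspecified posterior can fail to converge when several hypotheses fit equally well. Our bounds cover that regime. Jiao et al. (2026) measure the effect of one corrupted demonstration on language models.

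**Average sensitivity.** The closest result is the bound $O(\sqrt{N\log k})$ of Kane (2014) for an intersection of $k$ halfspaces. Applied to each cell of our partition, it gives $O(k\sqrt{N\log k})$. Theorem 2.2 removes the logarithm and determines the dependence on $L$.

OpenAI (2026) proved the asymptotic Gotsman–Linial bound $8d\sqrt N$ for polynomial threshold functions of degree $d$. This does not give Theorem 3.2. Three exponentials already express any intersection of two halfspaces, and such an intersection can require degree $\Omega(N)$ (Sherstov, 2013).

Signs of exponential sums also appear as sparse threshold polynomials over $\{1,2\}^N$ (Basu et al., 2008; Hansen and Podolskii, 2015). Basu et al. use Descartes' rule to study exact representations of parity. We found no published $\mathrm{poly}(k)\sqrt N$ sensitivity bound for this class. For a different class, one-layer Transformers of fixed size, Kozachinskiy et al. (2026) prove the bound $\sqrt N(\log N)^{O(1)}$.

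**Origin of the tools.** Lemma C.1 adds a cutoff to Kane's incremental argument. The random ordering is in the spirit of Clarkson and Shor (1989). The use of many rarely active directions in our lower bound follows Nazarov (2003) and Kane (2014). Corollary 3.3 uses the binning argument of Peres (2004). Lemma D.1 is the classical Budan–Fourier argument. The relation between external angles and random projections is also classical; see Affentranger and Schneider (1992).

## C Proof of Theorem 2.2

### C.1 Preliminaries

**Reduction to the cube.** Condition on the input-output pairs and delete tasks of weight zero. Draw two independent copies $i_n^+,i_n^-$ of each instruction, and let a uniform $\sigma\in\{\pm1\}^N$ select between them. The prompts selected by $\sigma$ and $\sigma^{\oplus n}$ have the joint law of $(z,z^{(n)})$. Given the copies, the posterior is

$$P_t(\sigma)=e^{\ell_t(\sigma)-\phi(\sigma)},\qquad\ell_t(\sigma)=b_t+\langle w_t,\sigma\rangle,\qquad\phi=\log\sum_te^{\ell_t}.$$

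A flip changes each $\ell_t$, and hence $\phi$, by at most $L$. Passing from the task to the response cannot increase total variation. It therefore suffices to bound

$$I=\sum_n\mathbb E\,\mathrm{TV}\big(P(\sigma),P(\sigma^{\oplus n})\big).$$

**Realizing prescribed weights.** On a finite alphabet, any log-weights $b_t+\sum_n\psi_t(i_n)$ arise from a model. Take $\pi(t)\propto e^{b_t}$ and $p(i\mid t)=\kappa_te^{\psi_t(i)}$ with small $\kappa_t>0$, putting the remaining mass on an unused instruction. Use pairs whose likelihood under $t$ is proportional to $1/\kappa_t$.

Choose $\kappa_{t^*}$ much smaller than the other $\kappa_t$. Then the pairs favor $t^*$, while each instruction in use is more likely under another task. The instructions are thus incorrect for $t^*$ in the sense of Format 6. All our lower bounds use this realization.

**Lemma C.1 (Localized Boundary Bound).** *Let $H_1,\dots,H_r$ be halfspaces in the cube. Let $K_0$ be the cube, $K_j=K_{j-1}\cap H_j$ and $D_j=K_{j-1}\setminus K_j$. Suppose that $\chi:\{\pm1\}^N\to[0,1]$ equals $1$ on $K_r$ and changes by at most $2/\sqrt N$ along each edge. If $W$ contains the support of $\chi$ and all its neighbors, then*

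$$\mathrm{AS}(K_r)\le7\sqrt N\sum_{j=1}^r\mu(D_j\cap W)^{3/4}.$$

*Proof.* Put $\chi_n(\sigma)=\max\{\chi(\sigma),\chi(\sigma^{\oplus n})\}$ and

$$A_j=\sum_n\mathbb E\big[\chi_n(\sigma)\,|1_{K_j}(\sigma)-1_{K_j}(\sigma^{\oplus n})|\big].$$

Then $A_0=0$ and $A_r=\mathrm{AS}(K_r)$.

Fix $j$. After reflecting coordinates, we may assume that raising a coordinate never moves a point into $H_j$. On an edge with lower end $\sigma^-$ and upper end $\sigma^+$,

$$|1_{K_j}(\sigma^+)-1_{K_j}(\sigma^-)|\le|1_{K_{j-1}}(\sigma^+)-1_{K_{j-1}}(\sigma^-)|+1_{D_j}(\sigma^+)-1_{D_j}(\sigma^-).$$

Indeed, if $\sigma^+\in H_j$, then both ends lie in $H_j$ and equality holds. Otherwise the left side equals $1_{K_j}(\sigma^-)-1_{K_j}(\sigma^+)$, and we substitute $1_{K_j}=1_{K_{j-1}}-1_{D_j}$.

Multiply by $\chi_n$, average, and sum over $n$. Since $\chi_n$ vanishes outside $W$ and $|\chi_n-\chi|\le2/\sqrt N$,

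$$A_j-A_{j-1}\le2\,\mathbb E\Big[1_{D_j}\sum_n\sigma_n\chi_n\Big]\le2\,\mathbb E\Big[1_{D_j\cap W}\Big(\Big|\sum_n\sigma_n\Big|+2\sqrt N\Big)\Big].$$

Now use Hölder's inequality, the bound $\mathbb E(\sum_n\sigma_n)^4\le3N^2$, and $2(3^{1/4}+2)<7$. ∎

### C.2 Proof of the Upper Bound

The bound $I\le N$ is trivial.

**Step 1: Reveal competing tasks in random order.** Let $\tilde\ell_t=\ell_t+G_t$, with Gumbel variables as in Lemma 2.1. Almost surely there are no ties on the cube. Put $T(\sigma)=\arg\max_t\tilde\ell_t(\sigma)$ and $\Omega_t=\{T=t\}$. Then $I\le\mathbb E\,\mathrm{AS}(T)$.

Let $\mathcal B$ be a set of tasks that does not depend on $G$. Suppose that each $\Omega_t$ with $t\in\mathcal B$ has a cutoff $\chi_t$ and a set $W_t$ as in Lemma C.1, with $\mathbb E\mu(W_t)\le\varepsilon$. We claim that

$$\sum_{t\in\mathcal B}\mathbb E\,\mathrm{AS}(\Omega_t)\le Ck\sqrt N\,\varepsilon^{1/8}. \tag{2}$$

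Order all tasks uniformly at random as $\tau_0,\tau_1,\dots$, and let $H_j=\{\tilde\ell_{\tau_0}>\tilde\ell_{\tau_j}\}$. These halfspaces intersect in $\Omega_{\tau_0}$. At each point of the cube, $\tau_0$ beats $\tau_1,\dots,\tau_j$ with probability $1/(j+1)$. Hence $\mathbb E\mu(D_j)=1/(j(j+1))$. By Lemma C.1 and Hölder's inequality, the left side of (2) is at most

$$7k\sqrt N\sum_j\mathbb E\Big[\mu(D_j)^{5/8}\big(1_{\tau_0\in\mathcal B}\,\mu(W_{\tau_0})\big)^{1/8}\Big]\le7k\sqrt N\,\varepsilon^{1/8}\sum_{j\ge1}j^{-5/4}.$$

This proves (2). Taking all tasks, with $\chi_t\equiv1$ and $\varepsilon=1$, gives $I\le Ck\sqrt N$. From now on $L<\infty$.

**Step 2: Control the likely tasks.** Let $Q$ be the posterior conditioned on any fixed nonempty set of tasks, and let $d_n=\mathrm{TV}(Q(\sigma),Q(\sigma^{\oplus n}))$. Add Pinsker's inequality in its two directions. The normalizing constants cancel, leaving

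$$4d_n^2\le\sum_t\big(Q_t(\sigma)-Q_t(\sigma^{\oplus n})\big)\,2\sigma_nw_{t,n}. \tag{3}$$

The right side is at most $2Ld_n$. Taking $Q=P$ gives $I\le LN/2$.

Fix $s>0$. Call $t$ *likely* if $b_t\ge\mathbb E\phi-s\Lambda$, and let $\mathcal B$ be the set of the other tasks. If likely tasks exist, let $Q$ be the posterior conditioned on them. Averaging (3) and using $\ell_t\le\phi$ gives

$$\sum_n\mathbb Ed_n^2\le\mathbb E\sum_tQ_t(\sigma)\big(\ell_t(\sigma)-b_t\big)\le s\Lambda.$$

If $T$ changes along an edge, then either the winner among the likely tasks changes, or the edge crosses the boundary of some $\Omega_t$ with $t\in\mathcal B$. By Lemma 2.1 and Cauchy–Schwarz,

$$I\le2\sqrt{Ns\Lambda}+\sum_{t\in\mathcal B}\mathbb E\,\mathrm{AS}(\Omega_t). \tag{4}$$

This also holds if no task is likely.

**Step 3: Control the unlikely tasks.** Assume $12\le s\le\Lambda$, and let $t\in\mathcal B$. The gap $\Delta_t=\max_u\tilde\ell_u-\tilde\ell_t$ changes by at most $2L$ along an edge. Thus

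$$\chi_t=(1-\Delta_t/\Lambda)_+,\qquad W_t=\{\Delta_t<3\Lambda\}$$

satisfy the hypotheses of Lemma C.1.

A point $\sigma$ lies in $W_t$ exactly when $t$ wins there after its weight is multiplied by $e^{3\Lambda}$. Over the choice of $G$, this has probability at most $e^{3\Lambda}P_t(\sigma)$.

The function $\log P_t$ has mean below $-s\Lambda$ and changes by at most $2L$ along an edge. McDiarmid's inequality gives $\mu(\log P_t>-s\Lambda/2)\le e^{-s^2/8}$. Therefore

$$\mathbb E\mu(W_t)\le e^{-s^2/8}+e^{3\Lambda-s\Lambda/2}\le2e^{-s^2/8}.$$

By (2) and (4),

$$I\le C\sqrt N\big(\sqrt{s\Lambda}+ke^{-s^2/64}\big).$$

**Step 4: Choose the threshold.** Put $s_0=\log^{1/2}(2+k/\sqrt\Lambda)$ and $s=16s_0$, so that $s>12$. If $s\le\Lambda$, then Step 3 applies and $ke^{-s^2/64}\le\sqrt\Lambda$. If $s>\Lambda$, then $I\le\Lambda\sqrt N\le\sqrt{Ns\Lambda}$. In both cases $I\le C\sqrt{N\Lambda s_0}$, which is the last term in the theorem. ∎

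### C.3 Proof of the Lower Bound

Let $M=\min\{\sqrt N,\Lambda,k,\sqrt{\Lambda s_0}\}$. We show that $\mathsf S^*\ge cM\sqrt N$.

**Step 1: Build chains of tasks.** Fix positive integers $m,r,h$ and an integer $b_0$, and put $\beta=6/h$. Instructions are uniform on $\{0,1\}^m$.

There is a default task with log-weight $0$ and answer $0$. There is also a task $(j,l)$ for each $1\le j\le m$ and $1\le l\le r$. It has answer $l\bmod2$ and log-weight

$$\psi_l(b)=\beta l(b-b_0)-3l^2,$$

where $b$ is the number of instructions whose $j$-th bit is $1$. The model has $1+mr$ tasks and is $\beta r$-bounded.

The total weight of one chain is the increasing function $R(b)=\sum_{l=1}^re^{\psi_l(b)}$. Since $\sum_{l\ge1}e^{-3l^2}<0.05$, we have $R(b)\le0.05\,e^{\beta(b-b_0)}$ for $b\le b_0$.

Fix a position $n$, and let $B_j$ be the count of bit $j$ over the other positions. These counts are independent, with the mass function $\nu$ of $\mathrm{Bin}(N-1,\frac12)$. Define

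$$E_j=\Big\{B_{j'}<b_0\text{ for all }j'\ne j,\quad\sum_{j'\ne j}R(B_{j'}+1)\le0.1\Big\}.$$

Condition on all bits other than the $j$-th bits, in both $z$ and $z^{(n)}$, and suppose that $E_j$ holds. Let $q_0(b)$ and $q_1(b)$ be the probabilities of answer $1$ in the two prompts when the full count of bit $j$ is $b$. Put $\bar q=(q_0+q_1)/2$. Given $B_j=b$, the expected total variation is at least

$$\tfrac14|q_1(b+1)-q_0(b)|+\tfrac14|q_0(b+1)-q_1(b)|\ge\tfrac12|\bar q(b+1)-\bar q(b)|.$$

Regard the default task as level $0$ of chain $j$. At $b=b_0+lh$, we have $\psi_{l'}(b)=3l^2-3(l'-l)^2$, so level $l$ has posterior probability at least $1/1.2=5/6$. Hence $\bar q$ changes by at least $2/3$ between consecutive points $b_0+lh$, $0\le l\le r$.

The events $E_j\cap\{B_j\ge b_0\}$ are disjoint. Summing over $b$, $j$ and $n$ gives

$$\mathsf S(p)\ge\frac{Nmr}3\,\mathbb P(E_1)\min_{b_0\le b<b_0+rh}\nu(b). \tag{5}$$

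**Step 2: Use one chain.** Suppose that $\Lambda\ge12$. Take

$$m=1,\qquad r=\big\lfloor\min\{k-1,\sqrt N,\sqrt{\Lambda/12}\}\big\rfloor,\qquad h=\lfloor\sqrt N/r\rfloor.$$

Then $\beta r\le12r^2/\sqrt N\le L$. Center the window in (5), so that $\nu\ge c/\sqrt N$ on it. This gives $\mathsf S^*\ge cr\sqrt N$.

If $\Lambda<12$, use one-bit instructions with sum $B$, and two tasks with opposite answers and log-odds $L(B-N/2)$. With probability at least $3/4$, the sum of the other $N-1$ bits is within $\sqrt N$ of $N/2$. A flip then changes the prediction by at least $cL$, so $\mathsf S^*\ge cLN$.

In both cases,

$$\mathsf S^*\ge c\sqrt N\min\{\sqrt N,\Lambda,k,\sqrt\Lambda\}. \tag{6}$$

This settles the case $L=\infty$.

**Step 3: Use many chains.** We claim that there is an absolute constant $C_0\ge576$ such that, for real $s\ge1$ and integer $r\ge1$,

$$C_0rs\le\sqrt N,\quad C_0r^2s\le\Lambda,\quad re^{C_0s^2}\le k\quad\Longrightarrow\quad\mathsf S^*\ge crs\sqrt N. \tag{7}$$

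Set

$$a=\lceil s\sqrt N\rceil,\quad\gamma=\frac{24a}N,\quad b_0=\lceil N/2\rceil+a,\quad h=\Big\lfloor\frac1{r\gamma}\Big\rfloor,\quad m=\Big\lceil\frac{\gamma}{28\,\nu(b_0)}\Big\rceil.$$

Since $\gamma\le48s/\sqrt N$, we have $r\gamma\le1$ and $a\le N/24$. Also $rh\le1/\gamma\le a$, $\beta\ge6\gamma$, and $\beta r\le12r^2\gamma\le L$.

The identity $\nu(b+1)/\nu(b)=(N-1-b)/(b+1)$ gives

$$\nu(b)\le e^\gamma\nu(b+1)\ \text{ for }b<b_0+rh,\qquad\nu(b+1)\le(1-\gamma/12)\,\nu(b)\ \text{ for }b\ge b_0.$$

Consequently,

$$\sum_{b\ge b_0}\nu(b)\le\frac{12\nu(b_0)}\gamma,\qquad\sum_{b<b_0}\nu(b)R(b+1)\le0.05\,\nu(b_0)\sum_{l\ge0}e^{\gamma-5\gamma l}\le\frac{0.2\,\nu(b_0)}\gamma.$$

A union bound and Markov's inequality give $\mathbb P(E_1^c)\le14(m-1)\nu(b_0)/\gamma\le1/2$. The minimum in (5) is at least $\nu(b_0)/e$. Hence $\mathsf S(p)\ge cNr\gamma\ge crs\sqrt N$.

Finally, $\nu(b_0)\ge cN^{-1/2}e^{-\gamma a}$ and $\gamma a\le96s^2$. Thus $m\le Cse^{96s^2}$, and $1+mr\le re^{C_0s^2}\le k$ if $C_0$ is large enough. This proves (7).

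**Step 4: Choose the parameters.** If $M^2\le C_0\Lambda$, then (6) suffices. Otherwise take

$$s=\frac{M^2}{C_0\Lambda}\ge1,\qquad r=\lfloor\Lambda/M\rfloor\ge1.$$

Then $C_0rs\le M\le\sqrt N$ and $C_0r^2s\le\Lambda$. Since $s\le s_0/C_0$ and $k\ge M\ge\sqrt\Lambda$,

$$re^{C_0s^2}\le\sqrt{\Lambda/C_0}\,\big(2+k/\sqrt\Lambda\big)\le k.$$

So (7) applies, and $rs\ge M/(2C_0)$ completes the proof. ∎

## D Proof of Theorem 3.2 and Corollary 3.3

### D.1 Preliminaries

**Lemma D.1 (Budan–Fourier for Exponential Sums).** *Let $g_0(s)=\sum_{t=1}^kv_te^{\lambda_ts}$ with distinct real $\lambda_t$, and put $g_j=g_{j-1}'-\lambda_jg_{j-1}$ for $1\le j<k$. Define*

$$\chi_j(s)=1[g_{j-1}(s)g_j(s)<0],\qquad V(s)=\sum_{j=1}^{k-1}\chi_j(s).$$

*If no $g_j$ vanishes at $\pm1$, then $g_0$ has at most $V(-1)-V(1)$ zeros in $(-1,1)$.*

*Proof.* Let $Z_j$ count the zeros of $g_j$ in $(-1,1)$ with multiplicity. We show that

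$$Z_j\ge Z_{j-1}-\chi_j(-1)+\chi_j(1). \tag{8}$$

Put $h=e^{-\lambda_js}g_{j-1}$, so that $h'=e^{-\lambda_js}g_j$.

Suppose that $Z_{j-1}\ge1$. Rolle's theorem gives $Z_{j-1}-1$ zeros of $h'$ in the closed interval between the first and last zeros of $h$. If $\chi_j(-1)=0$, then $|h|$ is increasing at $-1$, so $h'$ has another zero before this interval. If $\chi_j(1)=1$, then $|h|$ is decreasing at $1$, so $h'$ has another zero after it.

If $Z_{j-1}=0$, the right side of (8) is positive only when $\chi_j(-1)=0$ and $\chi_j(1)=1$. In that case $h'$ changes sign.

This proves (8). Sum it over $j$, noting that $Z_{k-1}=0$ because $g_{k-1}$ is a single nonzero exponential. ∎

**Lemma D.2 (Signs of Exponential Sums).** *Let $f(\sigma)=1[\sum_{t=1}^kc_te^{\langle w_t,\sigma\rangle}>0]$, with arbitrary $c_t\in\mathbb R$ and $w_t\in\mathbb R^N$. Then $\mathrm{AS}(f)\le Ck^{3/2}\sqrt N$.*

*Proof.* For $1\le n\le N$ and $0\le j<k$, define vectors in $\mathbb R^k$ by

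$$v_t(\sigma)=c_te^{\langle w_t,\sigma\rangle},\qquad(a_{n,j})_t=\prod_{u=1}^j(w_{t,n}-w_{u,n}).$$

We make three small perturbations, none of which changes $f$. First decrease $c_1$ so that the sum has no zero on the cube. Next make $w_{1,n},\dots,w_{k,n}$ distinct for each $n$. Finally perturb the coefficients so that every $\langle v(\sigma),a_{n,j}\rangle$ is nonzero. This is possible because each is a nonzero linear form in $(c_1,\dots,c_k)$.

For $1\le j<k$, put

$$h^j_n(v)=1\big[\langle v,a_{n,j-1}\rangle\langle v,a_{n,j}\rangle<0\big],\qquad V_n(\sigma)=\sum_{j=1}^{k-1}h^j_n(v(\sigma)).$$

Apply Lemma D.1 along an edge $(\sigma^-,\sigma^+)$ in direction $n$, with $\lambda_t=w_{t,n}$. The values of $g_j$ at the two ends are $\langle v(\sigma^\pm),a_{n,j}\rangle$, so

$$1[f(\sigma^-)\ne f(\sigma^+)]\le V_n(\sigma^-)-V_n(\sigma^+).$$

Averaging and summing over $n$ gives

$$\mathrm{AS}(f)\le-2\sum_n\mathbb E[\sigma_nV_n(\sigma)]\le2\sum_{j=1}^{k-1}\mathbb E\max_v\Big|\sum_n\sigma_nh^j_n(v)\Big|,$$

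where $v$ ranges over the vectors orthogonal to none of the $a_{n,j}$.

Fix $j$. On any $5k$ coordinates, $h^j(v)$ is determined by the cell containing $v$ in an arrangement of $10k$ hyperplanes in $\mathbb R^k$. There are at most $(10e)^k<2^{5k}$ cells. The class therefore has VC dimension below $5k$, and Lemma 3.1 completes the proof. ∎

**Programming the decoder.** Let instructions be integers with sum $B$. Give task $t\in\{0,\dots,k-1\}$ the log-weight $\beta tB$, where $\beta>0$ is as small as we wish.

Define the response laws one prefix at a time. At a prefix $\omega$, choose any real coefficients $c_t$, and set

$$p_t(\omega1)=\tfrac12p_t(\omega)+\epsilon c_t,\qquad p_t(\omega0)=\tfrac12p_t(\omega)-\epsilon c_t,$$

with $\epsilon>0$ small enough to keep these positive. The test (1) becomes $\sum_tc_te^{\beta tB}>0$. This sum is an arbitrary polynomial of degree at most $k-1$ in $e^{\beta B}$. At each prefix we may therefore prescribe up to $k-1$ sign changes in $B$, as well as the overall sign.

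### D.2 Proof of Theorem 3.2

If the greedy response changes, then one of the $2^K-1$ tests (1) changes. After the reduction of Appendix C.1, each test has the form in Lemma D.2. This proves the upper bound.

For the lower bound, let the instructions be uniform bits and take $\beta\le L/k$. Consider the central $r=\min\{2^{K-1}k,\lfloor\sqrt N\rfloor+1\}$ values of $B$, and split them into at most $2^{K-1}$ runs of at most $k$ consecutive values.

Program the first $K-1$ bits to identify the run by binary search. Program the last bit to equal the parity of $B$ on that run, which needs at most $k-1$ sign changes. The answer then alternates across $r\ge2$ consecutive central values. Its sensitivity is at least $c(r-1)\sqrt N$, as required. ∎

### D.3 Proof of Corollary 3.3

Take $m=\lfloor1/\delta\rfloor$ disjoint bins. Assign the positions independently, choosing each bin with probability $\delta$ and no bin with the remaining probability. Redrawing the instructions in a uniformly chosen bin produces the required perturbation.

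Condition on the assignment and on the unassigned instructions. Each bin now acts as one instruction, whose likelihood is the product over the bin. By Theorems 2.2 and 3.2 with $m$ instructions, the two quantities in the corollary are at most $Ck/\sqrt m$ and $C2^Kk^{3/2}/\sqrt m$. Finally, $m\ge1/(2\delta)$. ∎

## E Proof of Theorem 4.1

### E.1 Preliminaries

In this appendix, implied constants may depend on the model and the test distribution.

We use the multivariate Berry–Esseen theorem (Bentkus, 2003). Consider a sum of $N$ i.i.d. bounded, centered vectors with identity covariance in a fixed dimension. Its probability of lying in a convex set differs from that of $\sqrt NG$, with $G$ standard Gaussian, by $O(N^{-1/2})$, uniformly over the set. Replacing one summand by a fixed vector preserves this estimate, since the corresponding Gaussians are within $O(N^{-1/2})$ in total variation.

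Consider at most $k$ distinct points $v_t$ that affinely span $\mathbb R^d$, where $d\ge1$. A *line* $\lambda$ is a maximal collinear subset with at least two points. Let $u_\lambda$ be its unit direction. For any $t\in\lambda$, put

$$\mathcal C_\lambda=\{x\perp u_\lambda:\ \langle v_t-v_{t'},x\rangle\ge0\text{ for all }t'\}.$$

Let $\alpha_\lambda$ be the standard Gaussian measure of $\mathcal C_\lambda$ in $u_\lambda^\perp$.

**Lemma E.1.** $\sum_\lambda(|\lambda|-1)\alpha_\lambda\le k-1$.

*Proof.* If $d=1$, there is only one line. If $d\ge2$, project by $v\mapsto(\langle v,G\rangle,\langle v,G'\rangle)$, with independent standard Gaussians $G,G'$. Almost surely, distinct points stay distinct and noncollinear triples stay noncollinear.

For a line $\lambda$, choose $\theta$ so that $G_\theta=G\cos\theta+G'\sin\theta$ is orthogonal to $u_\lambda$. This choice depends only on the components along $u_\lambda$, so $G_\theta$ is standard Gaussian in $u_\lambda^\perp$. The line gives a side of the projected convex hull exactly when $G_\theta\in\pm\mathcal C_\lambda$. This has probability $2\alpha_\lambda$.

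The sum of $|\lambda|-1$ over the sides of the polygon counts the points on its boundary. Taking expectations gives $\sum_\lambda(|\lambda|-1)\alpha_\lambda\le k/2\le k-1$. ∎

### E.2 Proof of the Upper Bound

It suffices to prove the bound $(k-1)\sqrt{2/(3\pi)}$ for each test (1). Write $\xi_n=(i_n,x_n,y_n)$, $Y_t(\xi)=\log p(i\mid t)+\log p(x,y\mid t)$, and $X=\sum_nY(\xi_n)$. The test has the form

$$f(X)=1[F(X)>0],\qquad F(X)=\sum_tc_te^{X_t}.$$

Merge tasks whose functions $Y_t$ agree on the support, and then discard zero coefficients. If no term remains, $f$ is constant. Otherwise let $\mathcal T_0$ be the set of remaining tasks that maximize $\mathbb EY_t$. If $|\mathcal T_0|=1$, Hoeffding's inequality shows that $f$ is constant outside an event of exponentially small probability.

Assume that $|\mathcal T_0|\ge2$, and fix $t_0\in\mathcal T_0$. Let $\varphi=(\varphi_1,\dots,\varphi_d)$ be an $L^2$-orthonormal basis for the span of the centered functions $Y_t-Y_{t_0}$, $t\in\mathcal T_0$. Write $Y_t-Y_{t_0}=\langle v_t,\varphi\rangle$ and $Z=\sum_n\varphi(\xi_n)$. The points $v_t$ are distinct and affinely span $\mathbb R^d$. Moreover, $X_t-X_{t'}=\langle v_t-v_{t'},Z\rangle$ for $t,t'\in\mathcal T_0$.

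**Step 1: Spread one change along a segment.** By symmetry, it suffices to study the last position. Condition on its old and new triples $\xi,\xi'$, with instructions $a\ne a'$. Put $w=Y(\xi')-Y(\xi)$ and $J=\lceil N^{1/4}\rceil$.

Changing $j$ other occurrences of $a$ to $a'$ translates $X$ by $jw$. The instruction counts at the other positions are multinomial and independent of the pairs. With probability $1-o(1/N)$, they are within $N^{0.6}$ of their means. On that range, shifting two counts by at most $J$ changes the multinomial mass by a factor $1+O(JN^{-0.4})$. Averaging over the shifts gives

$$\mathbb P\big(f(X)\ne f(X+w)\big)\le\frac{1+o(1)}J\,\mathbb E\mathcal N+o(1/N), \tag{9}$$

where $\mathcal N$ counts the changes in the sequence $f(X+jw)$, $0\le j\le J$.

Let $g(s)=F(X+sw)$. If $g\equiv0$, then $\mathcal N=0$. Otherwise $\mathcal N$ is at most the number of zeros of $g$ in $[0,J]$ with multiplicity, and this is at most $k-1$ by Rolle's theorem. Events of probability $O(N^{-1/2})$ thus contribute only $o(N^{-1/2})$ to (9).

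**Step 2: Reduce to one line.** Fix large constants $B$ and $R$, and let $A=\{t:X_t\ge\max_uX_u-BJ\}$. Outside an event of probability $O(N^{-1/2})$, the following hold:

- $A\subseteq\mathcal T_0$;
- the points $v_t$, $t\in A$, are collinear;
- $|\langle u_\lambda,Z\rangle|>R$ for every line $\lambda$.

The first statement follows from Hoeffding's inequality, and the others from Berry–Esseen. For the second, a noncollinear triple in $A$ confines two linearly independent forms of $Z$ to intervals of length $O(J)$. This has probability $O(J^2/N+N^{-1/2})$.

If $|A|=1$, one term dominates $g$ on $[0,J]$, and $\mathcal N=0$ for large $N$. Otherwise $A$ lies in a unique line $\lambda$. Let $t_1$ maximize $X_t$, and write $v_t=v_{t_1}+\theta_tu_\lambda$ for $t\in\lambda$. Set

$$\eta_\lambda=\langle u_\lambda,\varphi(\xi')-\varphi(\xi)\rangle,\qquad\zeta(s)=\langle u_\lambda,Z\rangle+s\eta_\lambda.$$

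Then

$$e^{-X_{t_1}-sw_{t_1}}g(s)=\sum_{t\in\lambda}c_te^{\theta_t\zeta(s)}+\rho(s). \tag{10}$$

For $B$ large enough, $\rho$ and its first $k$ derivatives are $O(e^{-J})$ on $[0,J]$.

**Step 3: Count the zeros.** The $\theta_t$ are distinct and include $0$. For $R$ large enough, the sum in (10) therefore has modulus at least $\frac12\min_t|c_t|$ whenever $|\zeta|\ge R$. A zero of $g$ thus requires $|\zeta(s)|<R$. By the third statement in Step 2, it also requires $\eta_\lambda\ne0$.

In that case, apply $\prod_{t\in\lambda\setminus\{t_1\}}(\frac d{ds}-\theta_t\eta_\lambda)$ to (10). The result is a nonzero constant plus $O(e^{-J})$. By Rolle's theorem, $g$ has at most $|\lambda|-1$ zeros in $[0,J]$, counted with multiplicity.

If there is a zero, then $\langle u_\lambda,Z\rangle$ lies in a deterministic interval that contains $0$ and has length $J|\eta_\lambda|+2R$. Also, $\langle v_{t_1}-v_t,Z\rangle>BJ$ for $t\in\mathcal T_0\setminus\lambda$. For $B$ and $N$ large enough, these two facts put the projection of $Z$ onto $u_\lambda^\perp$ in $\mathcal C_\lambda$.

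Apply Berry–Esseen to the product of the interval and the cone. We obtain

$$\mathbb E\mathcal N\le\sum_\lambda(|\lambda|-1)\,\alpha_\lambda\frac{J|\eta_\lambda|}{\sqrt{2\pi N}}+O(N^{-1/2}).$$

Substituting into (9) and averaging over the finitely many pairs $(\xi,\xi')$ gives

$$\limsup_{N\to\infty}\frac{\mathsf S(f)}{\sqrt N}\le\frac1{\sqrt{2\pi}}\sum_\lambda(|\lambda|-1)\,\alpha_\lambda\,\mathbb E|\eta_\lambda|.$$

**Step 4: Bound the mean step.** The variable $\langle u_\lambda,\varphi(\xi)\rangle$ has variance $1$. It is the sum of a centered function $U$ of the instruction and an independent function of the pair. Hence $\mathrm{Var}\,U\le1$, and $\eta_\lambda=U'-U$ for an independent copy $U'$. If $Q$ is the quantile function of $U$, Cauchy–Schwarz gives the classical estimate

$$\mathbb E|U-U'|=2\int_0^1Q(s)(2s-1)\,ds\le\frac2{\sqrt3}.$$

Together with Lemma E.1, this proves the upper bound. ∎

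### E.3 Proof of Optimality

Use the programmable decoder of Appendix D.1, with instructions uniform on $\{-m,\dots,m\}$.

Assign the interval $\mathbb R$ to the empty prefix. For each prefix of length less than $K$, place its $k-1$ sign changes inside its assigned open interval. Give each of its two children an open subinterval on which that child is decoded and which contains none of these sign changes.

This produces $(2^K-1)(k-1)$ distinct thresholds. The greedy response changes across each of them and is constant between them. Only their order matters, so we may place them at half-integers more than $2m$ apart. An instruction is then pivotal exactly when redrawing it moves $B$ across a threshold.

Given the old and new values $i,i'$, each threshold is crossed for exactly $|i-i'|$ values of the sum of the other instructions. By the lattice local limit theorem, each such value has probability $(1+o(1))/\sqrt{2\pi N\,\mathrm{Var}(i)}$. Therefore

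$$\lim_{N\to\infty}\frac{\mathsf S(q_{\rm gr})}{\sqrt N}=\frac{(2^K-1)(k-1)}{\sqrt{2\pi}}\cdot\frac{\mathbb E|i-i'|}{\sqrt{\mathrm{Var}(i)}}.$$

As $m\to\infty$, the last ratio tends to $2/\sqrt3$, its value for a continuous uniform distribution. Hence the constant in Theorem 4.1 cannot be lowered. ∎
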